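\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bma}{\hat y^{\mathrm{BMA}}}

\title{One Layer per Unannounced Change:\\ The Exact Depth of In-Context Change-Point Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer that predicts from a non-stationary prompt has to work out which examples belong to the current regime. Existing constructions handle one change point and grow with the number of candidate locations. They leave open whether this growth is necessary and what further changes cost. We answer both questions for Bayesian prediction in piecewise-linear regression. For $K$ changes, fixed dimension and prompts of length $N$, a causal softmax transformer with $K+1$ attention layers and size polylogarithmic in $N/\epsilon$ approximates the Bayesian predictor within $\epsilon$ on every bounded prompt. With $K$ layers, size $N^{\Omega(1)}$ is necessary. The lower bound is unconditional, allows real arithmetic and arbitrary Lipschitz feed-forward blocks, and holds on average over an explicit prompt distribution. It applies in dimension five when each change has a known window, and in a dimension depending only on $K$ when there is no side information. Announcing a change removes the cost of that change and of all earlier ones. When the number of changes is unknown, no fixed depth suffices at subpolynomial size for Bayesian online change-point prediction in polylogarithmic dimension.
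\end{abstract}

\section{Introduction}

A forecaster that runs for long enough will see its data change regime, usually more than once. Some changes, such as scheduled policy decisions, are announced. Others have to be inferred, and the inferences interact: the most plausible location of one change depends on where the previous change is placed.

Statistics handles this interaction by recursion over segments. Dynamic programming finds the best segmentation \cite{auger}, and the corresponding sum-product recursion gives the exact posterior, offline \cite{fearnhead} or online \cite{adams}. Transformers are now trained to solve estimation problems from the prompt alone \cite{garg,akyurek}, and their predictions often track the Bayesian ones \cite{feder}. A transformer, however, has only a fixed number of layers in which to carry out a recursion.

Dudley, Bi, Liu and Oymak \cite{dudley} formulated in-context regression under regime change. For one change with $R$ candidate locations, they gave a four-layer construction for Bayesian model averaging (BMA) with $O(R)$ heads and hidden dimension $O(Rd^2)$. They interpreted this as a tradeoff between side information and model complexity, and expected that several changes would call for more depth or width. A construction cannot show that any such cost is necessary. We determine the cost, and find that it is paid in depth.

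\textbf{Contributions.} Call a transformer \emph{small} if its size is $N^{o(1)}$ on prompts of length $N$.
\begin{enumerate}
\item \textbf{Construction.} For $K$ changes, $K+1$ attention layers of polylogarithmic size approximate BMA uniformly, however many candidates there are (Theorem~\ref{thm:upper}).
\item \textbf{Matching lower bound.} No small transformer with $K$ layers does so (Theorem~\ref{thm:lower}). Change-point prediction thus separates every depth from the next.
\item \textbf{The value of side information.} The depth required is one plus the number of changes since the last announced one (Corollary~\ref{cor:known}).
\item \textbf{An unknown number of changes.} In dimension $O(\log^3N)$, no small transformer of fixed depth approximates the predictor of Adams and MacKay \cite{adams} (Theorem~\ref{thm:hazard}).
\end{enumerate}

\textbf{Related work.}
Besides \cite{dudley}, Qin, Jiang and Zhu \cite{qin} analyze gated linear attention under gradual drift, and Gafni, Iyengar and Zeevi \cite{gafni} study statistical regret under multiple changes. Hu, Liu and Jin \cite{hu} study the role of depth for hidden Markov models through experiments and constructions.

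Many transformer lower bounds concern one layer \cite{sht23} or rely on complexity conjectures \cite{merrill,sht24}. The closest result to ours is by Chen, Peng and Wu \cite{cpw}; see \cite{ye,arunachalam} for later uses. They proved an unconditional depth hierarchy for finite-precision causal transformers, in the worst case, on a composition task designed for the purpose. We use their autoregressive communication model. In their task the last token holds a query on which the earlier blocks depend. In our prompts the query is fixed and information flows only forward, and we use a different argument, which gives an average-case bound. Its ingredients are Sherstov's pattern matrices \cite{sherstov}, the dual polynomial for OR \cite{spalek,bun}, and the Cauchy--Schwarz method of Babai, Nisan and Szegedy \cite{bns}. We apply them one tree level at a time, in the spirit of Viola and Wigderson \cite{viola}. Our construction takes its prefix-sum layer from \cite{dudley}, and the idea of telescoping over temperatures from the estimation of normalizing constants \cite{gelman}.

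\section{Transformers Need One Layer per Unannounced Change}
\label{sec:theory}

This section states the results and outlines the arguments. Appendix~\ref{app} proves them in full.

\subsection{Problem Setup}

Change points $0=\tau_0<\tau_1<\dots<\tau_K$ divide time into $K+1$ regimes. In the regime that starts just after $\tau_k$,
\begin{equation}
y_i=\langle w_k,x_i\rangle+\varepsilon_i,\qquad w_k\sim\mathcal N(0,\lambda^{-1}I),\quad \varepsilon_i\sim\mathcal N(0,\sigma^2),
\end{equation}
with all weights and noise terms independent. We consider prompts with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $|y_i|\le1$; other bounds follow by rescaling. Unless stated otherwise, $K\ge1$, $d$, $\sigma$ and $\lambda$ are fixed and the horizon $N$ is large.

Side information consists of candidate sets $I_1,\dots,I_K\subseteq\{1,\dots,N-1\}$. At time $t\le N$ the prior is uniform on the set $\mathcal T_t$ of increasing tuples with $\tau_k\in I_k$ and $\tau_K<t$, which we assume is nonempty. Following \cite{dudley}, \emph{no information} means that every $I_k$ is $\{1,\dots,N-1\}$, and \emph{support known} means that the $I_k$ are intervals. A change is \emph{announced} if its set is a singleton.

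Put $\kappa=\lambda\sigma^2$. The segment $(s,n]$ has statistics $A=\sum_{s<i\le n}x_ix_i^\top$ and $b=\sum_{s<i\le n}x_iy_i$. Define
\begin{equation}
\mu(s,n)=(\kappa I+A)^{-1}b,\qquad
f(s,n)=\frac{b^\top(\kappa I+A)^{-1}b}{2\sigma^2}-\frac12\log\det(I+A/\kappa).
\label{eq:f}
\end{equation}
Here $\mu$ is the posterior mean, and $e^f$ is the marginal likelihood up to factors whose product is the same for all segmentations. With $\tau_{K+1}=t-1$, the posterior mean of $y_t$ is
\begin{equation}
\bma_t=\sum_{\tau\in\mathcal T_t}\alpha_t(\tau)\,x_t^\top\mu(\tau_K,t-1),\qquad
\alpha_t(\tau)\propto\exp\sum_{k=0}^Kf(\tau_k,\tau_{k+1}).
\label{eq:bma}
\end{equation}
For $K=1$, the weights displayed in \cite{dudley} omit the pre-change factor. It depends on $\tau_1$, so we keep it.

\paragraph{Transformers.}
Token $i<t$ is $(x_i,y_i,\pi_i)$ and the query token is $(x_t,0,\pi_t)$. The positional features $\pi_i$ depend only on $i$ and the side information. A map $\Phi_0$ embeds each token as $h_i^0$. Layer $\ell$ computes, for each head $a$,
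\[
o_{i,a}^\ell=\sum_{s\le i}\operatorname{softmax}_s\bigl(\langle h_i^{\ell-1},W_a^\ell h_s^{\ell-1}\rangle\bigr)\,h_s^{\ell-1},
\qquad\text{and then}\qquad
h_i^\ell=\Phi_\ell\bigl(h_i^{\ell-1},(o_{i,a}^\ell)_a\bigr).
\]
The output $T$ is the first coordinate of the query's final state. Value projections, residual connections and feed-forward networks are part of $\Phi_\ell$, and depth means the number of attention layers. The transformer has \emph{size} at most $S$ if its hidden dimension and number of heads are at most $S$, and if $\|\pi_i\|$, $\|W_a^\ell\|$, $\|\Phi_\ell(0)\|$ and the Lipschitz constants of the $\Phi_\ell$ are at most $2^S$. Arithmetic is exact.

\subsection{Main Result}

Our construction evaluates the forward recursion for \eqref{eq:bma} in three stages.
\begin{enumerate}
\item \emph{Prefix statistics (Layer 1).} Uniform attention gives each token the statistics of the examples before it.
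\item \emph{One change per layer (Layers 2 to $K+1$).} Attention itself sums over the location of the latest change. Heads are assigned to scales of $\det(I+A/\kappa)$ and to temperatures, so few are needed.
\item \emph{Prediction (within Layer $K+1$).} The posterior mean is a derivative of the log-evidence, and is obtained by a finite difference.
\end{enumerate}

\begin{theorem}[$K+1$ Layers Suffice]
\label{thm:upper}
For every $\epsilon\in(0,1)$ there is a transformer with $K+1$ layers such that $|T-\bma_t|\le\epsilon$ for all candidate sets, all $t\le N$ and all bounded prompts. It has $O(\log^5(N/\epsilon))$ heads, its maps $\Phi_\ell$ are ReLU networks, and its size and total parameter count are $(\log(N/\epsilon))^{O(d^2)}$. The features $\pi_i$ are the binary digits of $i-1$ and the bits $\one[i-1\in I_k]$.
\end{theorem}

\begin{theorem}[$K$ Layers Do Not]
\label{thm:lower}
Let $c=64^{-(K+2)}$, and consider either of the following settings:
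\begin{enumerate}
\item[(a)] support known, with $d\ge5$ and suitably chosen consecutive intervals $I_1,\dots,I_K$;
\item[(b)] no information, with $d\ge64^K$.
\end{enumerate}
There is a distribution on prompts of length $N$, with fixed covariates and labels in $\{-1,0,1\}$, under which every transformer with at most $K$ layers and size at most $N^c$ satisfies
\[
\Pr\bigl[\,|T-\bma_N|>N^c\,\bigr]\ge\tfrac12-o(1).
\]
\end{theorem}

In both settings, the least depth at which a small transformer approximates BMA is therefore exactly $K+1$.

\begin{proof}[Proof sketch for Theorem~\ref{thm:lower}]
\emph{Part 1: A hard recursion.} Take a tree of depth $K$ whose nodes are open or closed, and ask whether some root-to-leaf path is open. List the levels from the leaves to the root, each much shorter than the one before. We construct a distribution on subtrees that usually contain an open path, and another on subtrees that usually do not. For a given number of layers, later tokens can tell them apart only with exponentially small advantage. Adding a level on top preserves this for one more layer.

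\emph{Part 2: Embedding the tree in regression.} When the covariates are small, $f(s,n)$ is nearly proportional to $\|P_n-P_s\|^2$, where $P_s=\sum_{i\le s}x_iy_i$. We let $P_s$ make one excursion from the origin for each node. The best segmentations cut once per level, at the tips of excursions that form an open path. If there is no such path, a default path wins, and this changes the prediction.
\end{proof}

\begin{remark}[Detection is equally hard]
On these prompts, the answer to the tree problem determines whether the posterior of $\tau_K$ concentrates inside or outside one fixed interval. The size bound therefore also applies to locating the latest change.
\end{remark}

\begin{corollary}[Announced Change Point]
\label{cor:known}
Suppose that a change is announced at $\tau^*\le N/2$, that each token carries the bit $\one[i>\tau^*]$, and that $K'$ changes follow it. Then $K'+1$ layers of the size in Theorem~\ref{thm:upper} suffice. If $K'\ge1$ and the later changes are as in Theorem~\ref{thm:lower}, with $K'$ in place of $K$, then $K'$ layers require size $N^{\Omega(1)}$.
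\end{corollary}

An exact announcement thus saves a definite number of layers, whereas a window for each change may save none.

\subsection{An Unknown Number of Changes}

Bayesian online change-point detection \cite{adams} with a constant hazard rate treats each position as a change independently of the others. We take the rate $1/N$. Its prediction $\hat y_N^{\mathrm{online}}$ is the analogue of \eqref{eq:bma}, summed over all sets of changes with these prior weights.

\begin{theorem}[No Fixed Depth Suffices]
\label{thm:hazard}
For every $L\ge1$ there are $c>0$, a dimension $d=O(\log^3N)$ and a distribution on bounded prompts under which every $L$-layer transformer of size at most $N^c$ has $|T-\hat y_N^{\mathrm{online}}|>1$ with probability at least $\frac12-o(1)$.
\end{theorem}

\section{Discussion}

For small transformers, the forward recursion is optimal in depth: one layer forms the sufficient statistics, and each further layer integrates out one change. At that depth the number of candidate locations has only a polylogarithmic cost. One layer lower, the cost is polynomial.

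\paragraph{Limitations}
Our criterion is that of \cite{dudley}, namely approximation of BMA on all bounded prompts. The hard prompts are atypical under the Gaussian model, so we obtain no lower bound on the excess risk for prompts drawn from that model. The results are asymptotic and their exponents are not optimized. We do not know whether the dimension in Theorem~\ref{thm:lower}(b) has to grow with $K$. The feed-forward networks in Theorem~\ref{thm:upper} have polylogarithmic depth, although the lower bounds permit any depth there. We do not study training.

\paragraph{Broader implications}
A model that matches BMA on prompts with one change may be unable to represent it on prompts with several. Short of polynomial growth, extra heads or width do not make up for the missing layers. Marking a known change in the positional features, as proposed in \cite{dudley}, does help, because it cuts the recursion at that point.

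\appendix

\section{Full Proofs}
\label{app}

\subsection{Preliminaries}

Implied constants may depend on $K,d,\sigma,\lambda$, except that they do not depend on $d$ in Appendices~\ref{app:lower} and~\ref{app:hazard}.

\begin{lemma}[Stability]
\label{lem:stable}
Consider a transformer of fixed depth and size $S\ge1$. Perturb every head output and every value of every $\Phi_\ell$ by at most $\eta\le1$ in norm. Then all hidden states have norm at most $2^{O(S)}$ and lie within $2^{O(S)}\eta$ of their unperturbed values.
\end{lemma}

\begin{proof}
A head outputs a convex combination of states. By induction on layers, the states in both runs are bounded by some $G=2^{O(S)}$. If the states entering a layer differ by at most $\delta$, the scores differ by at most $2^{S+1}G\delta$. The attention weights then differ by at most $2^{S+2}G\delta$ in $\ell_1$, and the head outputs by at most $(1+2^{S+2}G^2)\delta+\eta$. So each layer replaces $\delta$ by $2^{O(S)}(\delta+\eta)$.
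\end{proof}

A \emph{program of size $M$} is a straight-line computation with at most $M$ inputs, constants and operations from $\{+,\times,\max,\exp,\log\}$. On its intended inputs, all values must lie in $[-2^M,2^M]$, arguments of $\exp$ must be at most $0$, and arguments of $\log$ at least $1/2$. We extend it to all inputs by clipping operands to these ranges. The resulting map is $2^{\mathrm{poly}(M)}$-Lipschitz.

\begin{lemma}[Programs as networks]
\label{lem:relu}
A program of size $M$ is uniformly approximated within $\eta$ by a ReLU network with $M'=\mathrm{poly}(M,\log(1/\eta))$ parameters, each of magnitude at most $2^{M'}$.
\end{lemma}

\begin{proof}
It suffices to implement each operation within $\eta'=2^{-\mathrm{poly}(M)}\eta$. Sums, maxima and clipping are exact. Multiplication on $[-1,1]^2$ is approximated within $\delta$ by a ReLU network with $O(\log(1/\delta))$ bounded weights \cite[Proposition 3]{yarotsky}, and larger ranges follow by rescaling. For $\exp$, clip the argument below at $\log\eta'$ and use a Taylor polynomial of degree $O(\log(1/\eta'))$. For $\log$, use
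\[
\log x=-\log2+\sum_{i=-1}^{M-1}\log\operatorname{clip}_{[1,2]}(2^{-i}x)
\]
and the Taylor series at $3/2$, which converges geometrically on $[1,2]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $m=\lceil C_1\log(N/\epsilon)\rceil$ for a large constant $C_1$, and let $\eta=e^{-m/10}$. Write $f(A,b)$ for the expression in \eqref{eq:f}. There are two obstacles. Attention scores are bilinear, while $f$ is not. Also, softmax discards its normalizing constant, which is the quantity the recursion needs. The next two lemmas address them in turn.

\begin{lemma}[Polynomial scores]
\label{lem:scales}
There are $O(m^2)$ polynomials $G_\iota(A,b)$, of degree $O(m)$ and with coefficients bounded by $2^{O(m^2)}$, such that
\[
\sum_\iota e^{G_\iota(A,b)}=(1+O(\eta))\,e^{f(A,b)}
\qquad\text{whenever } A\succeq0,\ \tr A\le N,\ \|b\|\le2N.
\]
\end{lemma}

\begin{proof}
Let $D=\det(I+A/\kappa)$ and $Q=b^\top\operatorname{adj}(I+A/\kappa)b/(2\sigma^2\kappa)$. Both are polynomials, and $f=Q/D-\frac12\log D$. We have $0\le Q/D=O(N^2)$ and $0\le\log D\le m$. Define
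\[
\varrho(z)=\sum_{i=0}^{2m-1}(-z)^i=\frac{1-z^{2m}}{1+z},\qquad
\ell(z)=\sum_{i=1}^{2m-1}\frac{(-1)^{i-1}z^i}{i}=\log(1+z)+\int_0^z\frac{v^{2m-1}}{1+v}\,dv.
\]
On $(-1,\infty)$ we have $\varrho(z)\le1/(1+z)$ and $\ell(z)\ge\log(1+z)$. Moreover $\ell$ is increasing there, so $|\ell(z)|\ge0.4$ when $|z|>1/2$.

For integers $-m\le\iota\le m^2+m$, put $z_\iota=De^{-\iota/m}-1$ and
\[
\tilde G_\iota=Qe^{-\iota/m}\varrho(z_\iota)-\tfrac12\bigl(\iota/m+\ell(z_\iota)\bigr)-m\,\ell(z_\iota)^2.
\]
If $|z_\iota|>1/2$, the inequalities above give $\tilde G_\iota\le f-0.16m$. If $|z_\iota|\le1/2$, then
\[
\tilde G_\iota=f-m(\log D-\iota/m)^2+O\bigl((N^2+m)4^{-m}\bigr).
\]
By Poisson summation,
\[
\sum_{\iota\in\mathbb Z}e^{-m(\log D-\iota/m)^2}=\sqrt{\pi m}\,\bigl(1+O(e^{-\pi^2m})\bigr).
\]
Every integer with $|z_\iota|\le1/2$ lies in our range. The other integers have $|\log D-\iota/m|>0.4$ and contribute $O(me^{-0.16m})$ to this sum. Hence $G_\iota=\tilde G_\iota-\frac12\log(\pi m)$ works.
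\end{proof}

\begin{lemma}[Normalizing constants from moments]
\label{lem:lse}
Let $g_0,\dots,g_n$ be real numbers, with $n<N$ and $|g_s|\le2^J$ for an integer $J=O(m^2)$. Let $\E_\theta$ denote the average with weights proportional to $e^{\theta g_s}$. A program of size $\mathrm{poly}(m)$ computes $\log\sum_se^{g_s}$ within $O(\eta)$ from $n$ and the moments $\E_\theta g^i$, for $i\le m$ and $\theta\in\{1,\frac12,\dots,2^{-J-m}\}$.
\end{lemma}

\begin{proof}
Put $Z(\theta)=\sum_se^{\theta g_s}$ and $Y=\theta(\E_\theta g-g)/2$. Then
\begin{equation}
\log Z(\theta)-\log Z(\theta/2)=\tfrac\theta2\E_\theta g-\log\E_\theta e^Y.
\label{eq:telescope}
\end{equation}
Let $u_s=\theta(\max g-g_s)\ge0$ and $\bar u=\E_\theta u$, so that $Y=(u-\bar u)/2$. Since $\sum_se^{-u_s}\ge1$, we have $\E_\theta e^u\le N$. For the same reason $\bar u$ is at most the entropy of the weights, so $\bar u\le\log N$. Therefore
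\[
\E_\theta|Y|^i/i!\le2^{-i}\,\E_\theta e^{u+\bar u}\le2^{-i}N^2.
\]
Thus $\sum_{i\le m}\E_\theta Y^i/i!$, which is a polynomial in the given moments, lies within $2^{-m}N^2$ of $\E_\theta e^Y$. Jensen's inequality gives $\E_\theta e^Y\ge1$, so we obtain \eqref{eq:telescope} within $2^{1-m}N^2$. Sum over the temperatures and use $|\log Z(2^{-J-m})-\log(n+1)|\le2^{-m}$. The total error is $O(m^2N^22^{-m})=O(\eta)$.
\end{proof}

We first build a transformer whose maps $\Phi_\ell$ are programs. Token $n+1$ represents the boundary $n$, for $0\le n<t$.

\subsubsection*{Layer 1: Prefix Statistics}

The embedding of token $i$ includes $x_i$, $x_ix_i^\top$, $x_iy_i$ and $\pi_i$. A head with $W=0$ averages the embeddings. Token $n+1$ multiplies the average by $n+1$ and subtracts its own term. This gives the statistics of $(0,n]$, from which it computes $F_0(n)=f(0,n)$.

\subsubsection*{Layer $k+1$: Summing over the $k$th Change}

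For $1\le k<K$ and $0\le r\le\log_2N$, define
\[
\chi_r(s,n)=\one[s\notin I_k]+\one\bigl[\lfloor n/2^r\rfloor\text{ is even}\bigr]+\bigl(\lfloor s/2^r\rfloor-\lfloor n/2^r\rfloor+1\bigr)^2.
\]
If $s\in I_k$ and $s<n$, this vanishes for exactly one $r$, the highest binary digit at which $s$ and $n$ differ. In all other cases it is at least $1$. For $k=K$ we allow $s=n$, and use only $\chi_0(s,n)=\one[s\notin I_K]$. For each pair $(r,\iota)$ consider the scores
\[
g_s=F_{k-1}(s)+G_\iota(A,b)-2^m\chi_r(s,n),\qquad 0\le s\le n,
\]
where $A,b$ are the statistics of $(s,n]$.

Segment statistics are differences of prefix statistics. So $g_s$ is a polynomial of degree $O(m)$ in $O(d^2)$ numbers held by token $s+1$ and $O(d^2)$ numbers held by token $n+1$. For each $r$, let the preceding map $\Phi_k$ store all monomials of degree $O(m^2)$ in a token's own numbers, including its covariate. Then $\theta g_s$ is bilinear in the two states and can serve as the score of a head. Each moment $\E_\theta g^i$ with $i\le m$ is bilinear in the state of token $n+1$ and the output of that head.

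We use one head for each $(r,\iota,\theta)$. The map $\Phi_{k+1}$ applies Lemma~\ref{lem:lse} for each $(r,\iota)$, and sets $F_k(n)$ to the log-sum-exp of the results, computed by first subtracting their maximum. By Lemma~\ref{lem:scales},
\begin{equation}
e^{F_k(n)}=(1+O(\eta))\sum_{s\le n}e^{F_{k-1}(s)+f(s,n)}\sum_re^{-2^m\chi_r(s,n)}.
\label{eq:rec}
\end{equation}
Inductively $|F_k|\le2^{O(m)}$. The scores are therefore bounded by $2^{O(m^2)}$, as Lemma~\ref{lem:lse} requires.

Unrolling \eqref{eq:rec} at $n=t-1$ gives a sum over at most $N^K$ weakly increasing tuples. The product of the penalty factors is $1+O(me^{-2^m})$ for tuples in $\mathcal T_t$, and $O(e^{-2^m}m)$ for the others. Since $|f|=O(N^2)$ and $\mathcal T_t$ is nonempty, the others are negligible when $C_1$ is large. Hence
\[
F_K(t-1)=\log\sum_{\tau\in\mathcal T_t}\exp\sum_{k=0}^Kf(\tau_k,\tau_{k+1})+O(\eta).
\]

\paragraph{Prediction.}
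Let $\delta=\sqrt\eta$. In the last layer, run a second copy of the heads with $b$ replaced by $b+\delta x_{n+1}$, and call the result $F_K^\delta$. At the query this adds $\delta\,x_t^\top\mu(s,t-1)/\sigma^2+O(\delta^2)$ to $f(s,t-1)$. Since $|x_t^\top\mu|\le N/\kappa$,
\[
F_K^\delta(t-1)-F_K(t-1)=\delta\,\bma_t/\sigma^2+O(\delta^2N^2+\eta).
\]
We output this difference times $\sigma^2/\delta$. The error is $O(\delta N^2)\le\epsilon/2$.

\paragraph{Resource accounting.}
There are $O(m)\cdot O(m^2)\cdot O(m^2)=O(m^5)$ heads. The transformer and its programs have size $m^{O(d^2)}$. By Lemma~\ref{lem:stable}, approximating each program within $2^{-m^{O(d^2)}}$ changes the output by at most $\epsilon/2$. Lemma~\ref{lem:relu} does this with ReLU networks having $m^{O(d^2)}$ parameters and Lipschitz constants $2^{m^{O(d^2)}}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

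\subsubsection*{Step 1: A Tree Problem That Is Hard for $K$ Rounds}

Fix an integer $C\ge8$, let $q$ be a large integer, and put $q_j=q^{C^j}$ and $n_j=q_j^3$. Consider a tree with its root at level $0$ and its leaves at level $K$. Each node at level $j-1$ has $8n_j^2$ children, indexed by $(i,v,w)\in[n_j]\times[4n_j]\times\{0,1\}$. Level $j$ has $\prod_{i\le j}8q_i^6<q_j^7$ nodes.

Each non-root node $u$ carries a bit $z(u)$, and each leaf carries a second bit $z'(u)$. Define $\val(u)=z'(u)$ at leaves, and elsewhere
\[
\val(u)=\bigvee_{u'\text{ child of }u}\bigl(z(u')\wedge\val(u')\bigr).
\]
The root has value $1$ exactly when some root-to-leaf path is \emph{open}, meaning that all its bits are $1$.

We use the following version of the communication model of \cite{cpw}. For $1\le j\le K$, player $j$ holds the bits $z$ at level $j$. Player $K+1$ holds the bits $z'$, and player $0$ holds nothing. Write $X_j^r$ for the view of player $j$ after round $r$, with $X_j^0$ its input.
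\begin{itemize}
\item For $r\ge1$, players $K$ and $K+1$ both see the inputs of both.
\item For $j<K$, the view $X_j^r$ consists of $X_j^{r-1}$ and one message from each $i>j$. That message is an arbitrary function of $(X_j^{r-1},X_i^{r-1})$, of fixed length.
\item Player $0$ receives at most $q^2$ bits in total, and player $j$ at most $q_j^{C-1}$ bits for $1\le j<K$.
\end{itemize}
After $K$ rounds, player $0$ outputs a bit determined by its view.

\begin{proposition}
\label{prop:tree}
There is an input distribution under which every such protocol outputs $\val(\mathrm{root})$ with probability at most $\frac12+o(1)$ as $q\to\infty$.
\end{proposition}

We need a form of the dual polynomial for OR \cite{spalek,bun}, and include its proof.

\begin{lemma}
\label{lem:dual}
Let $k\ge2$ and $n=k^3$. There are distributions $p^0,p^1$ on $\{0,1\}^n$, with $p^0(0^n)\ge1-7/k$ and $p^1(0^n)=0$, under which every parity of at most $k$ bits has the same expectation.
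\end{lemma}

\begin{proof}
On the $k+2$ points $V=\{0,1\}\cup\{ki^2:1\le i\le k\}$, let $\omega(t)=\prod_{t'\in V\setminus\{t\}}(t-t')^{-1}$. These divided-difference weights annihilate all polynomials of degree at most $k$. The weights $\omega(0)$ and $\omega(1)$ have opposite signs. From $\prod_{l\in[k]\setminus\{i\}}|i^2-l^2|=(k-i)!(k+i)!/(2i^2)$ we get
\[
\frac{|\omega(ki^2)|}{|\omega(0)|}=\frac{2\,(k!)^2}{(ki^2-1)(k-i)!(k+i)!}\le\frac4{ki^2}.
\]
These ratios sum to at most $7/k$. The positive and negative parts of $\omega$ have equal mass. Normalize them to distributions on Hamming weights, and spread each weight uniformly over its strings. Let $p^0$ be the part containing $0$, and $p^1$ the other. The average of a parity of $l$ bits over strings of weight $t$ is a polynomial in $t$ of degree at most $l$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
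The \emph{bits below} $u$ are the bits in its subtree other than $z(u)$. They determine $\val(u)$.

\emph{The distributions.} For $a\in\{0,1\}$ we define a distribution $\mathcal D_j^a$ on the bits below a node at level $j-1$. For a leaf, $\mathcal D_{K+1}^a$ sets $z'=a$. For $j\le K$, write $n=n_j$ and take $p^a$ from Lemma~\ref{lem:dual} with $k=q_j$.
\begin{enumerate}
\item Independently draw $\gamma\sim p^a$, a uniform matrix $\beta\in\{0,1\}^{n\times4n}$, and uniform $v_1,\dots,v_n\in[4n]$. Put $w_i=\gamma_i\oplus\beta_{iv_i}$ and $\xi=(v_i,w_i)_{i\le n}$.
\item Set $z=1$ on the $n$ children $(i,v_i,w_i)$, and $z=0$ on the other children.
\item Independently for each child $(i,v,w)$, draw the bits below it from $\mathcal D_{j+1}^{\beta_{iv}\oplus w}$. Let $\zeta$ denote all these bits.
\end{enumerate}
The $i$th selected child is drawn from $\mathcal D_{j+1}^{\gamma_i}$. So $\delta_j=\max_a\Pr_{\mathcal D_j^a}[\val\ne a]$ satisfies $\delta_j\le7/q_j+n_j\delta_{j+1}$, with $\delta_{K+1}=0$. Since $q_{j+1}\ge2q_j^4$, it follows that $\delta_j\le14/q_j$.

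\emph{The tests.} For $1\le j\le K$, let $\mathcal R_j$ be the class of functions
\[
\prod_{i=j}^{K+1}\varphi_i\bigl(X_i^{K-j}\bigr),\qquad 0\le\varphi_i\le1.
\]
They depend only on the inputs of players $j,\dots,K+1$, and the class is closed under products. We use the following fact.
\begin{quote}
$(*)$ Let $0\le j<K$. Fix the input of player $j$ and a list of messages for rounds $1,\dots,K-j$. The indicator that player $j$ receives this list belongs to $\mathcal R_{j+1}$.
\end{quote}
Indeed, the list specifies the successive views of player $j$. The event is then a conjunction of conditions, one for each sender $i$, on $X_i^0,\dots,X_i^{K-j-1}$. The last of these views determines the others.

Let $\Delta_j$ be the supremum of $|\E_{\mathcal D_j^1}\varphi-\E_{\mathcal D_j^0}\varphi|$ over all $\varphi\in\mathcal R_j$, all nodes $u$ at level $j-1$, and all fixings of the bits not below $u$. We claim that
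\begin{equation}
\Delta_j\le2^{1-q_j}.
\label{eq:disc}
\end{equation}

\emph{Removing one level and one round.} We argue downward from $j=K$. Write $\varphi=g(\xi,\zeta)\,\psi(\zeta)$, where $g$ is the factor of player $j$. The other factors do not depend on $\xi$. For $j<K$ this is because players above $j$ learn nothing from player $j$. For $j=K$ it is because the views are the initial ones.

Under $\mathcal D_j^a$, the pair $(\xi,\beta)$ has density $2^np^a(\gamma)$ with respect to the uniform distribution, where $\gamma_i=\beta_{iv_i}\oplus w_i$. The conditional law of $\zeta$ depends only on $\beta$. Put
\[
\Psi(\xi,\beta)=2^n(p^1-p^0)(\gamma)=\sum_{B\subseteq[n],\ |B|>q_j}c_B\,(-1)^{\sum_{i\in B}(\beta_{iv_i}+w_i)}.
\]
The small sets $B$ are absent by Lemma~\ref{lem:dual}. Also $|c_B|\le2$ and $|\Psi|\le2^n$. From now on take $\xi,\xi',\beta$ uniform and independent. The difference to be bounded is $\E_{\beta,\zeta}\bigl[\psi(\zeta)\,\E_\xi\Psi(\xi,\beta)g(\xi,\zeta)\bigr]$. By Cauchy--Schwarz its square is at most
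\begin{equation}
\E_{\xi,\xi'}\E_\beta\,\Psi(\xi,\beta)\Psi(\xi',\beta)\,G_{\xi\xi'}(\beta),
\qquad G_{\xi\xi'}(\beta)=\E\bigl[g(\xi,\zeta)g(\xi',\zeta)\mid\beta\bigr]\in[0,1].
\label{eq:cs}
\end{equation}

The function $G_{\xi\xi'}$ is nearly constant. For $j=K$ it is constant, since $g$ does not depend on $\zeta$. For $j<K$, expand $g(\xi,\cdot)$ and $g(\xi',\cdot)$ over the possible message lists. By $(*)$, their product is a sum of at most $4^{q_j^{C-1}}$ members of $\mathcal R_{j+1}$. Change the distributions below the children one child at a time, conditioning on the bits below the other children. This shows that $G_{\xi\xi'}$ varies by at most $8n^2\,4^{q_j^{C-1}}\Delta_{j+1}$.

As functions of $\beta$, the term $B$ of $\Psi(\xi,\cdot)$ and the term $B'$ of $\Psi(\xi',\cdot)$ are orthogonal unless $B=B'$ and $v_i=v_i'$ for all $i\in B$. Therefore
\[
\E_{\xi,\xi'}\bigl|\E_\beta\Psi(\xi,\beta)\Psi(\xi',\beta)\bigr|\le4\sum_{l>q_j}\binom nl(4n)^{-l}\le2\cdot4^{-q_j}.
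\]
Replacing $G_{\xi\xi'}(\beta)$ by $G_{\xi\xi'}(0)$ in \eqref{eq:cs} now gives
\[
\Delta_j^2\le2\cdot4^{-q_j}+4^n\cdot8n^2\cdot4^{q_j^{C-1}}\Delta_{j+1},
\]
with the second term absent when $j=K$. For $j<K$ we have $n=q_j^3$ and $\Delta_{j+1}\le2^{1-q_j^C}$. So the second term is at most $2\cdot4^{-q_j}$ for large $q$, which proves \eqref{eq:disc}.

\emph{Conclusion.} By $(*)$ with $j=0$, the indicator of output $1$ is a sum of at most $2^{q^2}$ members of $\mathcal R_1$. Draw $a$ uniformly, and draw the input from $\mathcal D_1^a$. The output equals $a$ with probability at most $\frac12+2^{q^2}\Delta_1$. The root value differs from $a$ with probability at most $14/q_1$. Both error terms tend to zero.
\end{proof}

\subsubsection*{Step 2: From Transformers to Protocols}

\begin{lemma}
\label{lem:protocol}
Divide the $N$ positions of a prompt among the players, so that each token depends only on its owner's bits. Suppose players $K$ and $K+1$ share an initial interval, intervals owned by players $K-1,\dots,1$ follow in that order, and player $0$ owns only the query. Suppose also that player $j$ owns at most $q_j^{C-2}$ tokens for $1\le j<K$, and that $\log N\le q^{1/4}$. Then, for every transformer with at most $K$ layers and size $S\le q^{1/4}$, some protocol lets player $0$ compute $T$ within $1$.
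\end{lemma}

\begin{proof}
We maintain that $X_j^r$ determines the simulated states of player $j$'s tokens after $r$ layers. This is immediate for players $K$ and $K+1$. Let $j<K$. In round $r$, for every token of player $j$ and every head, each player $i>j$ sends two quantities computed over its own tokens: the logarithm of the sum of the exponentiated scores, and the attention-weighted mean of the states. Both are functions of $(X_j^{r-1},X_i^{r-1})$. Player $j$ forms the same quantities over its own visible tokens. The head output is the average of the means, weighted by the softmax of the logarithms.

Round each transmitted number to a multiple of $2^{-C'S}$. For a large constant $C'$, Lemma~\ref{lem:stable} shows that the output moves by at most $1$. Each number takes $O(S+\log N)$ bits. A player thus receives $O(S^2(S+\log N))\le q$ bits per token in total, which is within its budget.
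\end{proof}

\subsubsection*{Step 3: From Trees to Regression Prompts}

Attach to the root an extra \emph{default path}, with one node at each level and all its bits fixed to $1$. The value $\val(\mathrm{root})$ still refers to the original tree.

\paragraph{Codes.}
Use two coordinate vectors $e_0,e_1$ and three further disjoint groups of $d_0$ coordinates, spanning $U_0,U_1,U_2$. This needs $d\ge3d_0+2$. Read the index of $e_j$ modulo $2$ and that of $U_j$ modulo $3$. Fix a coordinate vector $e_*\in U_0$.

Give each node $u$ at level $1\le j<K$ a code $c(u)\in U_j$ with nonnegative coordinates, so that codes on the same level are at least $\Gamma$ apart. Put $c(u)=0$ at leaves. For $j\ge2$, let $c'(u)\in U_{j-1}$ be the code of the parent. At level $1$, let $c'(u)=\Gamma e_*$ for the default node and $c'(u)=0$ for the others.

Take $q=\lfloor N^{C^{-(K+1)}}\rfloor$ and the parameters below. The last row is for Appendix~\ref{app:hazard}.
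\begin{center}
\begin{tabular}{lccccc}
\toprule
Setting & $C$ & $\Gamma$ & $d_0$ & Codes at level $j$ & $R_j$\\
\midrule
Theorem~\ref{thm:lower}(a) & $64$ & $q$ & $1$ & $\Gamma\cdot\{1,\dots,q_j^7\}$ & $q_j^9$\\
Theorem~\ref{thm:lower}(b) & $64$ & $q$ & $7\cdot64^{K-1}$ & $\Gamma\cdot\{1,\dots,q\}^{d_0}$ & $q^3$\\
Theorem~\ref{thm:hazard} & $256$ & $\log N$ & $\lceil\log_2N\rceil$ & $\Gamma\cdot\{0,1\}^{d_0}$ & $\log^2N$\\
\bottomrule
\end{tabular}
\end{center}
Each row provides enough codes, and the first two fit in the stated dimensions. In each row $R_j\le q_j^9$, while $\Gamma$ and the norms of $c(u),c'(u)$ at level $j$ are $o(R_j)$.

\paragraph{Heights.}
For $u$ at level $j$, define $H_0(u)>0$ by
\begin{equation}
2H_0(u)^2+3\|c(u)\|^2+(2+\one[j>1])\|c'(u)\|^2=2R_j^2-\tfrac12\Gamma^2\,\one[u\text{ is default and }j=1].
\label{eq:height}
\end{equation}
Then $(1-o(1))R_j\le H_0(u)\le R_j$. Obtain $H(u)$ by subtracting $\Gamma^2/R_j$ from $H_0(u)$ for each zero bit of $u$. If $u$ has a zero bit, then $2H(u)^2\le2H_0(u)^2-\Gamma^2$.

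\paragraph{The prompt.}
Let $P_s=\sum_{i\le s}x_iy_i$. At level $j$, a \emph{move} by $\Lambda$ along a coordinate vector $v$ consists of $q_j^{44}$ examples with $x=|\Lambda|q_j^{-44}v$ and $y=\operatorname{sign}\Lambda$. The \emph{excursion} of $u$ starts at the origin and has four parts.
\begin{enumerate}
\item Reach $c(u)-c'(u)$ by $2d_0$ moves, one per coordinate.
\item Move along $e_j$ to the height that $u$ would have if all its bits were zero.
\item For each bit of $u$, make a move by $\Gamma^2/R_j$ along $e_j$, with the labels multiplied by that bit. The path is now at the \emph{tip}, of height $H(u)$.
\item Return to the origin by repeating these examples in reverse order with negated labels.
\end{enumerate}
List the excursions of level $K$, then those of level $K-1$, and so on down to level $1$. End with the query $x_N=e_*$.

An excursion has at most $4d_0+6\le q_j$ moves, each of length at most $R_j$. So level $j$ has at most $q_j^{52}$ examples, and
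\begin{equation}
\sum_{i\text{ in level }j}\|x_i\|^2\le q_j^8R_j^2q_j^{-44}\le R_j^{-2}.
\label{eq:trace}
\end{equation}
Pad the start of level $K$ with zero examples to reach length $N$. The positions of level $j$ form its \emph{window}. In setting (a), $I_k$ is the window of level $K+1-k$.

The covariates do not depend on the bits. Give player $K+1$ the moves controlled by the bits $z'$, and give the rest of window $j$ to player $j$. The hypotheses of Lemma~\ref{lem:protocol} on the prompt then hold.

\subsubsection*{Step 4: The Posterior Finds the Open Path}

Define the \emph{energy} of a segmentation as $E(\tau)=\sum_k\|P_{\tau_{k+1}}-P_{\tau_k}\|^2$. We first check that, for all $\tau\in\mathcal T_N$,
\begin{equation}
2\sigma^2\kappa\sum_kf(\tau_k,\tau_{k+1})=E(\tau)+O(1).
\label{eq:energy}
\end{equation}
Each segment has diagonal $A$, so
\[
2\sigma^2\kappa f=\|b\|^2-\sum_i\frac{b_i^2A_{ii}}{\kappa+A_{ii}}-\sigma^2\kappa\sum_i\log(1+A_{ii}/\kappa).
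\]
By \eqref{eq:trace}, the logarithms total $O(1)$ over all segments. If all $R_j$ equal $R$, then $|b_i|\le2R$, and the middle terms also total $O(1)$, whatever the number of segments. In setting (a), an interior segment runs from window $j+1$ to window $j$. On the coordinates used by level $j$ it has $|b_i|\le2R_j$ and $A_{ii}\le2R_j^{-2}$. On the others it has $|b_i|\le R_{j+1}$ and $A_{ii}\le R_{j+1}^{-2}$. The first and last segments each involve only one level. This proves \eqref{eq:energy}.

Consider a tuple with one change in each window. At the change in window $j$, the path is at a point $H_je_j+c_j-c_j'$, where $H_j\ge0$ and where $c_j\in U_j$ and $c_j'\in U_{j-1}$ have nonnegative coordinates. Call the tuple \emph{correct} if $c_1'=(1-\val(\mathrm{root}))\,\Gamma e_*$. Put $E^*=2\sum_jR_j^2$.

\begin{lemma}
\label{lem:gap}
Among tuples with one change per window, the maximum energy $E_{\max}$ is attained at tips and is at least $E^*-\Gamma^2/2$. Every such tuple with energy above $E_{\max}-\Gamma^2/2$ is correct.
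\end{lemma}

\begin{proof}
The path starts and ends at the origin. Points in windows $j+1$ and $j$ share only the coordinates of $U_j$, so their inner product is $-\langle c_{j+1}',c_j\rangle$. Expanding the squares and using $c_K=0$ gives
\[
E(\tau)=\sum_{j=1}^K\Bigl[2H_j^2+3\|c_j\|^2+(2+\one[j>1])\|c_j'\|^2\Bigr]-\sum_{j<K}\|c_{j+1}'-c_j\|^2.
\]
If $H_j=0$, the $j$th bracket is $o(R_j^2)$. Otherwise the change lies on the excursion of a node $u_j$, with $c_j=c(u_j)$, $c_j'=c'(u_j)$ and $H_j\le H(u_j)$. By \eqref{eq:height}, the bracket is then at most $2R_j^2$. It is at most $2R_j^2-\Gamma^2$ if $u_j$ has a zero bit. The $j$th subtracted term is at least $\Gamma^2$ if $u_j$ and $u_{j+1}$ exist and are not parent and child.

Hence $E(\tau)>E^*-\Gamma^2$ forces $u_1,\dots,u_K$ to form an open path of the enlarged tree. The best energy along such a path is attained at its tips. It equals $E^*$ for a path of the original tree and $E^*-\Gamma^2/2$ for the default path. Both claims follow, for either value of the root.
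\end{proof}

In setting (b) there are also tuples with two consecutive changes in one window. Write $R=R_j$ and consider the coordinates $e_0,e_1$. There the first and last segments contribute at most $R^2$ each. An interior segment contributes at most $2R^2$, and at most $R^2$ if both its ends lie in one window. All other coordinates contribute $o(R^2)$. Such a tuple therefore has energy at most $(2K-1+o(1))R^2\le E_{\max}-\Gamma^2/2$.

By \eqref{eq:energy}, the tuples that are not correct have total posterior mass at most
\[
N^K\exp\bigl(O(1)-\Gamma^2/(4\sigma^2\kappa)\bigr)\le N^{-2}.
\]
Each of them predicts at most $N/\kappa$ in absolute value. A correct tuple predicts $\langle e_*,c_1'\rangle/(\kappa+o(1))$. Thus
\begin{equation}
\bma_N=\begin{cases}o(1),&\val(\mathrm{root})=1,\\ (1+o(1))\,\Gamma/\kappa,&\val(\mathrm{root})=0.\end{cases}
\label{eq:answer}
\end{equation}

Draw the bits as in Proposition~\ref{prop:tree}. Since $N^c\le q^{1/4}$, Lemma~\ref{lem:protocol} applies to the transformer. Let player $0$ compare its estimate of $T$ with $\Gamma/(2\kappa)$. As $\Gamma=q$, it recovers the root value whenever $|T-\bma_N|\le N^c$. By Proposition~\ref{prop:tree}, this event has probability at most $\frac12+o(1)$. \qed

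\subsection{Proof of Corollary~\ref{cor:known}}

Both the admissible tuples and their weights in \eqref{eq:bma} factor at $\tau^*$. So the prediction equals that of the $K'$-change problem in which the examples up to $\tau^*$ are replaced by zeros and the later candidate sets are intersected with $(\tau^*,N)$.

The embedding can zero those examples using $\one[i>\tau^*]$. Averaging the same bit in Layer 1 gives token $n+1$ the integer $\max(n-\tau^*,0)$. Clipping it at $1$ gives $\one[n>\tau^*]$, which restricts the candidate sets. The construction of Theorem~\ref{thm:upper} now applies. If $K'=0$, the map $\Phi_1$ evaluates $x_t^\top\mu$ directly.

For the lower bound, take the hard prompts with $K'$ changes and length $N-\tau^*$, and prepend $\tau^*$ zero examples owned by player $K'$. Lemma~\ref{lem:protocol} and \eqref{eq:answer} still hold. \qed

\subsection{Proof of Theorem~\ref{thm:hazard}}
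\label{app:hazard}

Take $K=L$ and the last row of the table, and write $R=\log^2N$. The prior no longer fixes the number of changes. We add examples that make the determinant in \eqref{eq:f} charge for each change.

\paragraph{Charging for changes.}
Give level $j$ another $d_j$ private coordinates. A \emph{block} of level $j$ consists of $q_j^{160}$ copies of the example $(v,0)$ for each of its private coordinate vectors $v$. Insert a block between every two consecutive excursion examples of level $j$, and a \emph{buffer} of $q_j^{53}$ blocks at each end of the level. These examples belong to player $j$.

A segment containing $n_v$ copies of $(v,0)$ incurs the \emph{cost} $\sigma^2\kappa\sum_v\log(1+n_v/\kappa)$. By subadditivity, removing a change never increases the total cost. Let $\Pi_j$ be the cost of one block and $\Omega_j$ the cost of one buffer. Since $\log q_j=\Theta(\log N)$, we can choose $d_j=\Theta(\log^3N)$ so that
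\[
\Pi_j=(1.2+o(1))R^2,\qquad \Omega_j=\bigl(\tfrac{213}{160}+o(1)\bigr)\Pi_j\le1.7R^2.
\]
The dimension is $O(\log^3N)$. Level $j$ has at most $q_j^{214}=o(N)$ examples before padding. We pad to length $N$ as before, and Lemma~\ref{lem:protocol} applies.

Define the \emph{score} of a set of changes as its energy minus its total cost. The proof of \eqref{eq:energy} for equal radii shows that $2\sigma^2\kappa\sum f$ equals the score up to $O(1)$, uniformly over all sets. Consider the best tuple in Lemma~\ref{lem:gap}. On each side of its change in window $j$ there are between $q_j^{53}$ and $q_j^{53}+q_j^{52}$ blocks of level $j$. Its score is therefore $M^*-o(1)$, where
\[
M^*=E_{\max}-2\sum_j\Omega_j.
\]
Its prior probability is at least $N^{-K}/3$. Hence the sets with score at most $M^*-\Gamma^2/4$ have total posterior mass at most $N^{-2}$.

\paragraph{Sets of high score.}
Let $\tau$ have score above $M^*-\Gamma^2/4$. The \emph{slot} of a change at position $s$ in window $j$ is the number of excursion examples of level $j$ at positions up to $s$. The first and last slots are \emph{outer}; in them the path is at the origin. Scan the other changes of the window from left to right. Keep the first, and then keep a change only if its slot exceeds that of the last kept change by at least $2$. Let $r_j$ be the number kept.

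A whole block separates any two kept changes in a window. Each discarded change in a non-outer slot has the slot of the preceding kept change, or the next slot. One example moves the path by at most $Rq^{-44}$, so discarding these changes alters the energy by $o(1)$ per kept change.

The remaining energy is $\sum_jE_j$ plus at most $K-1$ cross terms. Here $E_j$ is the energy of the sequence that starts at $0$, visits the kept points of window $j$, and returns to $0$. There is a cross term $-2\langle P,P'\rangle$ for consecutive kept points in different windows with no outer change between them. Heights are nonnegative, so each cross term is at most $o(R^2)$.

If $r_j=0$, then $E_j=0$ and the cost on the private coordinates of level $j$ is at least $\Omega_j$. If $r_j\ge1$, then $E_j\le(r_j+1)(1+o(1))R^2$ and that cost is at least $2\Omega_j+(r_j-1)\Pi_j$. So the contribution of window $j$ to the score is at most
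\[
2R^2-2\Omega_j+o(R^2)\quad\text{if }r_j=1,\qquad\qquad 2R^2-2\Omega_j-0.1R^2\quad\text{if }r_j\ne1.
\]
Since $M^*=\sum_j(2R^2-2\Omega_j)-o(R^2)$, every $r_j$ equals $1$.

The kept changes thus form a tuple with one change per window. Each possible cross term is now $2\langle c_{j+1}',c_j\rangle\ge0$, so deleting the outer changes does not lower the energy. The score of $\tau$ is therefore at most the energy of the kept tuple, minus $2\sum_j\Omega_j$, plus $o(1)$. By Lemma~\ref{lem:gap}, the kept tuple is correct.

\paragraph{The prediction.}
Unless $\tau$ has a change in the last slot of window $1$, its latest change is within one excursion example of the kept one. In that case it predicts $(\langle e_*,c_1'\rangle+o(1))/(\kappa+o(1))$.

A set with a change in that last slot predicts $0$. Deleting all its changes in that slot affects only the cost, so it does not lower the likelihood. The prior is a product measure, so the posterior odds of having such a change are at most the prior odds. These are $o(1)$, because the slot has $o(N)$ positions.

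Thus \eqref{eq:answer} holds for $\hat y_N^{\mathrm{online}}$, with $\Gamma=\log N$. Lemma~\ref{lem:protocol} and Proposition~\ref{prop:tree} finish the proof as before, with $c=256^{-(L+2)}$. \qed

\end{document}
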